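# A projection algorithm with nested working sets for linear feasibility problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Chubanov's projection algorithm finds a positive solution of a system $Ax=\mathbf 0$ in $n$ variables, or proves that none exists, in $O(n^4+n^3L)$ arithmetic operations. Here $2^{-L}$ is a given lower bound, valid whenever a positive solution exists, on the volume of the smallest box containing all solutions in the unit cube. The fastest interior-point methods give $n^{\omega+o(1)}L$, where $\omega$ is the exponent of matrix multiplication. We solve the problem in $\tilde O(n^{\theta}\sqrt L+n^{\theta-1}L)$ expected operations for every fixed $\theta>\omega$. A randomized variant in real arithmetic reduces the first term further, and needs $\tilde O(n^3+n^2L)$ operations without fast matrix multiplication. The gain occurs when some variables need much more rescaling than the others. The worst-case bound in terms of the binary size of $A$ alone is not improved.

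## 1 Introduction

We study the problem of finding $x>\mathbf 0$ with $Ax=\mathbf 0$, where $A$ is an $m\times n$ matrix. Let $v_i$ be the largest value of $x_i$ over the solutions in $[0,1]^n$. Let $L\ge1$ be an integer such that $\prod_i v_i\ge 2^{-L}$ if a positive solution exists. Chubanov [1, Theorems 2.1 and 3.1] solves the problem in $O(n^4+n^3L)$ time; our $L$ is the volume bound that he proposes for his parameter $L_{\min}$. His basic procedure examines the projection onto the null space of $A$ and names a column that can be halved. Each halving costs $O(n^3)$ amortized time.

The method has been developed by Roos [18], Peña and Soheili [17], and Dadush, Végh and Zambelli [5], among others. The best bound in $n$ and $L$ known to us, however, comes from interior-point methods: those of Cohen, Lee and Song [3], van den Brand [20], and Jiang, Kyng and Zöcklein [9]. Let $P$ be the projection above. The maximum of $t$ subject to $Px\ge t\mathbf 1$, $x\in[0,1]^n$, is at least $\min_i v_i/n$. So [9] solves our problem in expected time
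$$n^{\omega+o(1)}\bigl(1+\max_i\log(1/v_i)\bigr),\tag{1}$$
which can be as large as $n^{\omega+o(1)}L$. Linear programming has also recently been shown by OpenAI to be strongly polynomial, and Li, Tang and Fang [13] have reduced the operation count to $O(nm^2+m^{50})$.

Our main result, Theorem 2.1, is the expected running time
$$\tilde O\bigl(n^{\theta}\sqrt L+n^{\theta-1}L\bigr)$$
for every fixed $\theta>\omega$. Up to an arbitrarily small power of $n$, this improves $n^{\omega}L$ by the factor $\min\{\sqrt L,n\}$, and the algorithm never exceeds (1). For $m$ proportional to $n$, our bound is below the strongly polynomial one whenever $L\le n^{48}$. The algorithm is deterministic if $\theta>\max\{\omega,\frac52-\frac\alpha2,\frac{13}6\}$, where $\alpha$ is the dual exponent of matrix multiplication.

Theorem 3.1 reduces the first term, using randomization and real arithmetic. With the recently announced bounds $\omega\le 9/4$ and $\alpha>0.465$ [15, 16], it gives
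$$O\bigl(n^{1.783}(n+L)^{0.734}+n^{1.251}L\bigr).$$
For $L=n$ the exponent of $n$ is then $2.52$, against $4$ in [1] and $3.25$ from [9]. For $L=n^2$ it is about $3.25$, against $5$ and $4.25$. In Section 3.2 we treat nonhomogeneous systems and solutions of maximum support.

The algorithm rests on one observation. To make progress, the basic procedure need only see those variables whose remaining number of halvings is within $O(\log n)$ of the maximum. We do not know which variables these are. But once a variable is among them, it must go on being halved as the maximum falls. We therefore keep nested working sets, visit the smaller ones more often, and let each halving buy the variable a limited stay in them.

Several ingredients are borrowed. The rescaling is Chubanov's. Dadush, Natura and Végh [4] use approximate solvers inside exact algorithms, and Clarkson [2] solves linear programs through small working sets. Our rule for these sets resembles credit-based caching [21]. The contribution of this paper is the rule, its analysis, and the resulting bounds.

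## 2 Algorithm for homogeneous systems

Let $A$ be rational of rank $m$, with $n\ge2$. Time means the number of arithmetic operations and comparisons. The notation $\tilde O$ hides powers of $\log n$ only, and $\log$ has base 2. We write $t^+=\max\{t,0\}$ and $[n]=\{1,\dots,n\}$.

Fix a rational $\theta$ with $\omega<\theta\le3$. Matrices of order $k$ can be multiplied and inverted in $O(k^\theta)$ time. We use the following known result.

**Fact A.** *Consider $\min\{g^Tx: Cx=b,\ x\ge\mathbf 0\}$ with $O(k)$ variables, $k\le n$. Suppose that the data have $O(\log n)$ bits and that $C$ has full row rank and condition number $n^{O(1)}$. Suppose also that all feasible points have norm $n^{O(1)}$ and that one of them is at least $\frac12\mathbf 1$. Given $\varepsilon=n^{-O(1)}$, one can find $x\ge\mathbf 0$ with $g^Tx\le\mathrm{opt}+\varepsilon$ and $\|Cx-b\|\le\varepsilon$ in expected time $\tilde O(k^\theta)$.*

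This is a special case of [9, Theorem 1.1]. If $\theta>\max\{\omega,\frac52-\frac\alpha2,\frac{13}6\}$, the same holds deterministically [20], and numbers of $\log^{O(1)}n$ bits suffice [7, Theorem 1.2]. We call this the *deterministic case*.

For the analysis, suppose that a positive solution exists. The *depth* of an index $i$ is $a_i=\lfloor\log(1/v_i)\rfloor$. Let $a_{(1)}\ge\dots\ge a_{(n)}$ be the sorted depths, and put
$$H=\max\bigl(\{0\}\cup\{k: a_{(k)}\ge k\}\bigr),\qquad B=\max_k k^\theta a_{(k)}.$$
Since $ka_{(k)}\le\sum_i a_i\le L$, we have
$$H\le\min\{\sqrt L,\ a_{(1)}\},\qquad B\le\min\{n^{\theta-1}L,\ n^\theta a_{(1)}\}.\tag{2}$$

### 2.1 Basic procedure on a working set

Let $d_i$ count the halvings of column $i$, and let $U=\operatorname{diag}(2^{-d_i})$. Denote the null space of $AU$ by $W_d$, the orthogonal projection onto it by $P_d$, and $W_d\cap[0,1]^n$ by $X_d$.

The algorithm will preserve $d\le a$. Under this condition $U$ maps $X_d$ onto $X_{\mathbf 0}$. With the *residual depth* $h_i=a_i-d_i$, we therefore have
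$$2^{-h_i-1}<\max_{x\in X_d}x_i\le2^{-h_i}.\tag{3}$$

Let $S\subseteq[n]$ and $0<\gamma\le\frac12$. We call $R\subseteq S$ a *$\gamma$-cut for $S$* if:

(i) $x_i\le\gamma$ for all $i\in R$ and $x\in X_d$;

(ii) some $z\in W_d$ satisfies
$$z_i>\tfrac12\ \ (i\in S\setminus R),\qquad z_i\ge-\tfrac1{32n}\ \ (i\in S),\qquad \|z\|_\infty\le 256n^5/\gamma^2 .$$

To *apply* a $\frac12$-cut is to increase $d_i$ by one for every $i\in R$. By (i) and (3), this preserves $d\le a$.

A cut can be found from the principal submatrix $G=(P_d)_{SS}$ alone. Put $\Lambda=32n^2$ and $K=256n^4/\gamma^2$. For $w\in[-K,K]^S$ and $y\in[0,\Lambda]^S$ consider
$$\mathcal L(w,y)=y^TGw+\sum_{i\in S}(1-y_i)^+ .$$
With $\varphi(t)=\min\{1,t,\Lambda t\}$, its minimum over $y$ and its maximum over $w$ are
$$F(w)=\sum_{i\in S}\varphi\bigl((Gw)_i\bigr),\qquad \Psi(y)=K\|Gy\|_1+\sum_{i\in S}(1-y_i)^+ .$$
(Capping the terms of the objective in order to detect a support is a device of Freund, Roundy and Todd [6].) The function $\mathcal L$ is affine in $w$ and convex in $y$, so $\max F=\min\Psi$ by the minimax theorem. We only need a pair with
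$$\Psi(y)-F(w)\le\tfrac14.\tag{4}$$

### 2.2 Description and analysis of the basic procedure

**Procedure 2.1** BASIC PROCEDURE

**Input:** A nonempty set $S$, the matrix $G=(P_d)_{SS}$, and $\gamma$.
**Output:** A $\gamma$-cut $R$ for $S$ and the vector $Gw$.

1. Find $w\in[-K,K]^S$ and $y\in[0,\Lambda]^S$ satisfying (4).
2. Return $R=\{i\in S:(Gw)_i\le\frac12\}$ and $Gw$.

**Lemma 2.1** *The set $R$ is a $\gamma$-cut. If $1/\gamma=n^{O(1)}$, the procedure takes expected time $\tilde O(|S|^\theta)$.*

**Proof.** Let $k=|S|$. Extend $w$ and $y$ by zeros and set $z=P_dw$. Then $z_S=Gw$ and $\|z\|_\infty\le\|w\|\le nK$.

Since $\Psi\ge0$, we have $F(w)\ge-\frac14$. Every term of $F$ is at most 1, so $\Lambda z_i\ge\varphi(z_i)\ge-k$ for $i\in S$. This proves (ii).

The difference $\mathcal L(w,y)-F(w)$ is at most $\frac14$. It is the sum of the nonnegative terms $y_iz_i+(1-y_i)^+-\varphi(z_i)$. If $z_i\le\frac12$ and $y_i<\frac12$, the $i$th term is at least $(1-y_i)(1-z_i)>\frac14$. Hence $y_i\ge\frac12$ on $R$.

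Next, $\Psi(y)\le k+\frac14\le2n$ gives
$$\|P_dy\|^2=y^TGy\le\Lambda\|Gy\|_1\le 64n^3/K.$$
For $x\in X_d$ and $i\in R$ it follows that
$$\tfrac12x_i\le y^Tx=(P_dy)^Tx\le 8n^2/\sqrt K=\tfrac12\gamma ,$$
which is (i).

For the running time, parametrize $(w,y)$ affinely by $p\in[0,1]^{2k}$. As $\varphi(t)=t-(t-1)^+-(\Lambda-1)(-t)^+$, the function $\Psi-F$ equals, up to a constant,
$$g^Tp+\sum_j (Cp-q)_j^+ .$$
There are $O(k)$ terms, with coefficients of magnitude $n^{O(1)}$. By binary search, round the coefficients to $O(\log n)$ bits so that the function changes by at most $\frac1{20}$ on the cube. Take an integer $N=n^{O(1)}$ exceeding $3+\|Cp-q\|_\infty$ on the cube. Minimize $g^Tp+\mathbf 1^Ts$ over nonnegative variables subject to
$$Cp-s+s'=q,\qquad s+s'+s''=N\mathbf 1,\qquad p+p'=\mathbf 1 .$$
The columns of $s',s'',p'$ form a square triangular matrix whose inverse has bounded norm. All variables are at most $N$, and some feasible point is at least $\frac12\mathbf 1$. Thus Fact A applies. Clip the returned $p$ to the cube. Its value for the rounded function is within $n^{O(1)}\varepsilon$ of the minimum, so a suitable $\varepsilon=n^{-O(1)}$ yields (4). ∎

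Put
$$M=\max_i h_i,\qquad c=15+\lceil6\log n\rceil .$$
We call $i$ *critical* if $h_i\ge M-c$. The next lemma says that a working set containing the critical indices is as useful as $[n]$.

**Lemma 2.2** *If $M\ge c$ and $S$ contains all critical indices, then applying any $\frac12$-cut for $S$ decreases $M$ by one. If $M<c$, every $2^{-c}$-cut is empty.*

**Proof.** The second assertion follows from (i) and (3).

For the first, average the $n$ maximizers in (3). This gives $\bar x\in X_d$ with $\bar x_j>2^{-h_j}/(2n)$ for all $j$. Let $z$ be as in (ii), so that $\|z\|_\infty\le2^{10}n^5$. Put $\lambda=2^{4-M}$ and $x=\bar x+\lambda z$. The choice of $c$ gives
$$\lambda\|z\|_\infty\le 2^{c-M}/(2n)\le1 .$$
For $j\in S$ we have $\bar x_j>\lambda/(32n)$. For $j\notin S$ we have $\bar x_j>2^{c-M}/(2n)$, because $j$ is not critical. In both cases $0\le x_j\le2$, so $x/2\in X_d$.

Let $h_i=M$. Then $i\in S$. If $i$ were outside the cut, we would have $x_i/2>\lambda/4>2^{-M}$, contrary to (3). So the cut contains every index of residual depth $M$. ∎

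We can also rescale within a working set without consulting the rest of the projection.

**Lemma 2.3** *Let $d'\ge d$, with equality outside $S$. Then $(P_{d'})_{SS}$ can be computed from $G=(P_d)_{SS}$ in $O(|S|^\theta)$ time.*

**Proof.** Let $D=\operatorname{diag}(2^{d'_i-d_i})$ and $\Gamma=(D^2-I)_{SS}$; we store the numbers $2^{d_i}$ along with $d$. Write $P_d=NN^T$, where $N$ has orthonormal columns, and let $N_S$ consist of the rows in $S$. Since $W_{d'}=DW_d$,
$$P_{d'}=DN(I+N_S^T\Gamma N_S)^{-1}N^TD.\tag{5}$$
The matrix $I+G\Gamma$ has the same determinant as $I+N_S^T\Gamma N_S$, and $(I+G\Gamma)N_S=N_S(I+N_S^T\Gamma N_S)$. Hence
$$(P_{d'})_{SS}=D_{SS}(I+G\Gamma)^{-1}GD_{SS}.\qquad∎$$

### 2.3 Main algorithm

The schedule of calls has a parameter $\kappa\in[1,n]$. In this section the algorithm uses $\kappa=n$, and Section 3.1 uses a smaller value. Define the *capacities* $k_j=\kappa2^{-j/\theta}$. Let $J$ be the first index with $k_J<1$, so that $J=O(\log n)$, and let $\sigma=16J$.

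The algorithm works in rounds $t=0,1,\dots$. A round traverses a complete binary tree with levels $0,\dots,J$ in preorder. The root is assigned the interval $[t,t+1)$ on a nominal clock, and the children of a node receive the two halves of its interval.

For each level $l\ge1$ and each index $i$ we keep an *expiry time* $e_{l,i}$. Every halving of column $i$ postpones it. An index is admitted to a working set of level $l$ only before this time.

**Procedure 2.2** VISIT$(j,s,S,G)$

**Input:** A level $j$, a start time $s$, a set $S$, and $G=(P_d)_{SS}$.
**Output:** Updated values of $d$ and $e$.

1. Find a $\frac12$-cut $R$ for $S$ by the basic procedure and apply it.
2. For all $i\in R$ and $l=1,\dots,J$, set $e_{l,i}:=\max\{e_{l,i},s\}+\sigma2^{-l}$.
3. For $s'=s$ and then for $s'=s+2^{-j-1}$:
   - set $S':=\{i\in S: e_{j+1,i}>s'\}$;
   - if $1\le|S'|\le k_{j+1}$, bring $G$ up to date by Lemma 2.3 and call VISIT$(j+1,s',S',G_{S'S'})$.

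**Algorithm 2.1** MAIN ALGORITHM

**Input:** The matrix $A$ and, optionally, the bound $L$.
**Output:** A solution $x>\mathbf 0$ or, if $L$ is given, possibly the decision that none exists.

Set $d:=\mathbf 0$ and $e:=\mathbf 0$. For $t=0,1,\dots$:

1. Compute $P_d$ and call VISIT$(0,t,[n],P_d)$.
2. Recompute $P_d$ and call the basic procedure with $S=[n]$ and $\gamma=2^{-c}$. If the cut is empty, return $x=Uz/\|z\|_\infty$, where $z=P_dw$.
3. If $L$ is given and $t+1\ge64J^2L/\kappa+9c\sqrt L+2$, report that there is no positive solution.

**Remark.** A call with the set $S$ changes $d$ only on $S$, so Lemma 2.3 is applicable. No node of level $J$ is executed, since $k_J<1$. Level $j\ge1$ has $2^j$ nodes in a round, and each executed one costs $\tilde O(k_j^\theta)=\tilde O(2^{-j}\kappa^\theta)$. Thus a round costs $\tilde O(n^\theta)$ at the root and $\tilde O(\kappa^\theta)$ below it, whether or not a positive solution exists.

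It remains to count the rounds. Put
$$\beta=\max_{1\le l\le J}\ \frac1{2^lk_l}\sum_{i>k_l/2}a_{(i)} .$$
We have $2^lk_l\ge\kappa$ and $2^lk_l^\theta=\kappa^\theta$. Also $a_{(i)}\le Bi^{-\theta}$, and $\sum_{i>s}i^{-\theta}\le2s^{1-\theta}$ for $s>0$. Therefore
$$\beta\le\min\{L/\kappa,\ 8B/\kappa^\theta\}.\tag{6}$$

**Lemma 2.4** *Whichever $\frac12$-cuts are used in Procedure 2.2, we have $M<c$ after at most $64J^2\beta+9cH+2$ rounds.*

**Proof.** Suppose that $M>H+c$ after $T\ge1$ rounds. We show that
$$T\le64J^2\beta+8cH.\tag{7}$$
This suffices: once $M\le H+c$, at most $H+1$ further root calls give $M<c$, by Lemma 2.2.

Since $M$ never increases, an index that is critical at some moment of the $T$ rounds has depth at least $H+1$. There are at most $H$ such indices.

We regard the traversal as passing through all nodes, doing nothing at those which are not executed. Start times do not decrease along it. For a node $\nu$ with level $l\ge1$ and start time $s$, let $E(\nu)$ be the set of all $i\in[n]$ with $e_{l,i}>s$ when $\nu$ is reached. We call $\nu$

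- *crowded* if $|E(\nu)|>k_l$;
- *deficient* if some index outside $E(\nu)$ is critical when $\nu$ is reached or during the traversal of its subtree;
- *sound* if neither $\nu$ nor any of its ancestors is crowded or deficient.

Roots count as sound. By induction on the level, a sound node is executed, and its working set is the intersection of the sets $E$ along its path from the root. This set contains all currently critical indices, and in particular is nonempty. By Lemma 2.2, the cut of every sound node decreases $M$.

No node of level $J$ is sound. We now estimate the fraction of nodes that lose soundness at each level $l\ge1$.

*Crowded nodes.* A halving of column $i$ at time $s$ defines the half-open interval of length $\sigma2^{-l}$ that begins at $\max\{e_{l,i},s\}$. If $i\in E(\nu)$, the start time of $\nu$ lies in one of these intervals, namely that of the first halving which moved $e_{l,i}$ past it. Each interval contains at most $\sigma$ start times of level $l$. So $i$ belongs to $E(\nu)$ for at most $\sigma a_i$ nodes of this level.

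For a crowded node, $E(\nu)$ has more than $k_l/2$ members outside the $\lfloor k_l/2\rfloor$ deepest indices. Among the $2^lT$ nodes of level $l$, the fraction of crowded ones is therefore at most
$$\frac1{2^lT}\cdot\frac{2\sigma}{k_l}\sum_{i>k_l/2}a_{(i)}\le\frac{2\sigma\beta}T .\tag{8}$$

*Deficient nodes.* Number the $N=2^{l-1}T$ nodes of level $l-1$ by $0,\dots,N-1$, so that node $q$ starts at time $q2^{1-l}$. Mark those which are sound and have a deficient child. For each marked node choose such a child and a *witness*, that is, an index which makes the child deficient. Call a marked node *late* if at least $2c$ earlier marked nodes have the same witness. At most $2cH$ marked nodes are not late.

Let $q$ be late, with witness $i$, and let $p$ be the first marked node with this witness. Let $g$ be the number of sound nodes among $p+1,\dots,q$. Then $g\ge2c$.

At some moment in the subtree of $p$ we have $h_i\ge M-c$. Between that moment and the arrival at the chosen child of $q$, the value $M$ falls by at least $g$. Since $h_i\le M$ always, column $i$ is halved at least $g-c\ge g/2$ times in between. All these halvings have nominal time at least $p2^{1-l}$. Yet $i$ has expired when that child is reached. Hence
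$$p2^{1-l}+\tfrac g2\,\sigma2^{-l}\le e_{l,i}<(q+1)2^{1-l},$$
and so $g\le8(q-p)/\sigma$.

Thus every late node is the right end of an interval $(p,q]$ in which sound nodes have density at most $8/\sigma$. Take the interval of the last late node, then that of the last late node not yet covered, and continue. These intervals are disjoint and cover all late nodes. Late nodes are sound, so there are at most $8N/\sigma$ of them. The fraction of nodes of level $l$ that are deficient and have a sound parent is therefore at most
$$\frac{2cH}{2^{l-1}T}+\frac8\sigma .\tag{9}$$

The fraction of unsound nodes is 0 at level 0 and 1 at level $J$. From level $l-1$ to level $l$ it grows by at most the sum of (8) and (9). With $\sigma=16J$ we get
$$1\le\frac{32J^2\beta}T+\frac{4cH}T+\frac12 ,$$
which is (7). ∎

Once $M<c$, Step 2 of the algorithm finds an empty cut, by Lemma 2.2. An empty cut means that $z>\frac12\mathbf 1$ and $AUz=\mathbf 0$. Since $2^{-d_i}\ge v_i$, property (ii) shows that the returned solution satisfies
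$$v_i/\rho\le x_i\le1,\qquad\text{where }\rho=512\,n^54^c=n^{O(1)}.\tag{10}$$
We arrive at the main result.

**Theorem 2.1** *If $Ax=\mathbf 0$ has a positive solution, Algorithm 2.1 finds one satisfying (10), without being given $L$, in expected time*
$$\tilde O\bigl(n^\theta(1+H)+B\bigr).$$
*Given $L$, it finds a positive solution or correctly reports that none exists in expected time*
$$\tilde O\bigl(n^\theta\sqrt L+n^{\theta-1}L\bigr).$$
*In the deterministic case these bounds hold without randomization, and all numbers have size polynomial in $L$ and the size of $A$.*

**Proof.** A round takes expected time $\tilde O(n^\theta)$. By Lemma 2.4 and (6) with $\kappa=n$, a solvable instance needs $\tilde O(1+H+B/n^\theta)$ rounds. By (2) and (6), it is solved no later than the round in which Step 3 would stop the algorithm. So the report in Step 3 is correct, and the second bound follows.

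Each $d_i$ is at most the number of executed nodes, which is polynomial in $n$ and $L$. Every matrix $G$ is a submatrix of some $P_d$, so its entries have polynomial size however many updates preceded it. A matrix $X$ can be inverted by block elimination on $X^TX$, whose intermediate Schur complements have polynomial size. In the deterministic case the solver of Fact A uses $\log^{O(1)}n$ bits per number. ∎

By (2), the first bound is at most $\tilde O(n^\theta(1+a_{(1)}))$, which corresponds to (1). It can be much smaller. Suppose that $k\ge1$ unknown variables have depth at most $D$ and the others have depth $O(\log n)$. Then the time is $\tilde O(n^\theta k+k^\theta D)$, so the coefficient of $D$ depends on $n$ only through logarithms.

## 3 Refinements and applications

The term $n^\theta\sqrt L$ is the cost of starting every root call afresh. We first reduce this cost, and then turn to other forms of linear systems.

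### 3.1 Modified basic procedure at the root

In this subsection we use real arithmetic, as [9] does, and make no claim about the sizes of numbers. Assume $L\le n^2$. Let $\mathrm{MM}(n,r)\ge n^2$ bound the cost of a matrix product in which two dimensions equal $n$ and the third equals $r$. We need the following result [9, Theorem 2.2].

**Fact B.** *Let $f(t)=\sqrt{t^2+4}-2$ act componentwise. Let $C\in\mathbb R^{N\times N}$ and $q\in\mathbb R^N$ satisfy $\|C\|\le1$ and $\|q\|\le N$. Suppose that $\xi=Cf(\xi)+q$ has a unique solution, and that it satisfies $\|\xi\|_1\le N$. Then in expected time $O(N^2\log^4N)$ one can find $\hat\xi$ with $\|Cf(\hat\xi)+q-\hat\xi\|\le N^{-5}$ and $\|\hat\xi\|\le512N$.*

The reduction of centering to such an equation is adapted from [9]. Delayed updates of a scaling go back to Karmarkar [10], and we count them over dyadic intervals as in [12].

The *center* $y(Q)$ of a positive definite matrix $Q$ is the minimizer of $\frac12y^TQy-\sum_i\ln y_i$ over $y>\mathbf 0$; see Khachiyan and Kalantari [11]. It is the unique positive vector with $y_i(Qy)_i=1$ for all $i$. In particular $y^TQy=n$, and $y(DQD)=D^{-1}y(Q)$ for positive diagonal $D$. If $Q'\preceq\tau Q$, the centers $y$ of $Q$ and $y'$ of $Q'$ satisfy, by the Cauchy–Schwarz inequality,
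$$\sum_i y_i/y_i'=y^TQ'y'\le\sqrt\tau\,n.\tag{11}$$
An *estimate* of the center is a vector $\bar y$ with $\bar y/4\le y(Q)\le4\bar y$. Put $\mu=2^{-20}n^{-5}$ and $Q_d=P_d+\mu I$.

**Lemma 3.1** *If $\bar y$ is an estimate of $y=y(Q_d)$, then $R=\{i:\bar y_i\ge8n\}$ is a $\frac12$-cut for $[n]$.*

**Proof.** From $y^TQ_dy=n$ we get $\|P_dy\|\le\sqrt n$ and $\|y\|\le\sqrt{n/\mu}$. For $i\in R$ and $x\in X_d$,
$$2nx_i\le y^Tx=(P_dy)^Tx\le n,$$
which is (i).

Put $z=32nP_dy$. Then $z_i=32n/y_i-32n\mu y_i$, and $32n\mu y_i\le1/(32n)$. Outside $R$ we have $y_i<32n$. Finally $\|z\|\le32n^{3/2}$. This gives (ii). ∎

The modified procedure stores a matrix $Q$, an estimate $\bar y$ of its center, and $(Q+\bar Y^{-2})^{-1}$, where $\bar Y=\operatorname{diag}(\bar y)$. It changes $Q$ by *steps*. A step replaces $Q$ by $Q'$, where
$$Q/2\preceq Q'\preceq(1+\eta)Q,\qquad\eta=n^{-3}.\tag{12}$$

To perform a step, first update the stored inverse by the Woodbury formula. A diagonal scaling then gives $Z=(I+\bar YQ'\bar Y)^{-1}$. Let $u=\bar Y^{-1}y(Q')$, and take reciprocals componentwise. Then $u$ is the unique positive solution of $u=Z(u+u^{-1})$.

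The substitution $\xi=u^{-1}-u$ is a bijection from the positive vectors to $\mathbb R^n$, and $u+u^{-1}=f(\xi)+2\cdot\mathbf 1$. The equation becomes
$$\xi=Cf(\xi)+2C\mathbf 1,\qquad C=I-2Z,\qquad\|C\|\le1 .$$
Applying (11) in both directions with $\tau=2$ gives
$$\|\xi\|_1\le\sum_i(u_i+u_i^{-1})\le8\sqrt2\,n\le12n.$$
Pad the equation with zeros to dimension $N=\max\{12n,256\}$ and use Fact B.

On $[-512N,512N]$ we have $|f'|\le1-2/((512N)^2+4)$. The residual bound thus implies $\|\hat\xi-\xi\|\le2^{18}N^{-3}\le2^{-6}$. The function $\xi_i\mapsto\ln u_i$ is $\frac12$-Lipschitz. So in expected time $\tilde O(n^2)$ we obtain $\hat y$ with
$$|\ln\hat y_i-\ln y_i(Q')|\le\tfrac1{100}\quad\text{for all }i.$$
Finally, *reset* $\bar y_i:=\hat y_i$ for every $i$ with $\hat y_i/\bar y_i\notin[\frac12,2]$, and update the inverse again. Then $\bar y$ is an estimate of $y(Q')$.

Between two root calls a column may be halved very many times. The next lemma shows that few steps suffice nevertheless. A *relabeling* replaces $(Q,\bar y)$ by $(DQD,D^{-1}\bar y)$ for a positive diagonal $D$, which takes $O(n^2)$ time.

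**Lemma 3.2** *Let $d'\ge d$ differ from $d$ in $r\ge1$ components. One can pass from $Q_d$ to $Q_{d'}$ by a relabeling with $1\le D_{ii}\le2^{d_i'-d_i}$, followed by $O(\log n)$ steps, each changing $Q$ by a matrix of rank at most $3r$. The matrix $P_{d'}$ and factorizations of these changes can be computed in time $\tilde O(\mathrm{MM}(n,r)+r^\theta)$.*

**Proof.** Let $D_*=\operatorname{diag}(2^{d'_i-d_i})$, and obtain $D$ by capping its diagonal entries at $4/(\mu\eta)$. Formula (5) gives $Q_{d'}\preceq D_*Q_dD_*$. We also have $\|D^{-1}-D_*^{-1}\|\le\mu\eta/4$, $\|Q_d^{-1}\|\le1/\mu$ and $Q_{d'}\preceq2I$. Hence
$$D^{-1}Q_d^{-1}D^{-1}\preceq D_*^{-1}Q_d^{-1}D_*^{-1}+\tfrac\eta2I\preceq(1+\eta)Q_{d'}^{-1}.$$
After the relabeling, the current matrix $Q=DQ_dD$ therefore satisfies $Q_{d'}\preceq(1+\eta)Q$.

Replacing $Q$ by $(Q+Q_{d'})/2$ preserves this inequality and obeys (12). Initially $Q\preceq n^{O(1)}Q_{d'}$. After $O(\log n)$ such steps we have $Q\preceq2Q_{d'}$, and one more step reaches $Q_{d'}$.

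Let $S$ be the set of changed components, and write $P=P_d$. By (5) and the Woodbury formula,
$$P_{d'}=D_*\bigl(P-P_{\cdot S}(\Gamma^{-1}+P_{SS})^{-1}P_{S\cdot}\bigr)D_*,\qquad\Gamma=(D_*^2-I)_{SS}.$$
So $Q_{d'}-DQ_dD$ is an explicit product of inner dimension $r$, plus a matrix supported on $r$ rows and $r$ columns. Each step adds a scalar multiple of this difference to $Q$. ∎

**Algorithm 3.1** VARIANT OF THE MAIN ALGORITHM

**Input:** The matrix $A$ and a bound $L\le n^2$.
**Output:** A solution $x>\mathbf 0$ or the decision that none exists.

1. Set $\kappa:=\lceil\sqrt L\rceil$, $d:=\mathbf 0$ and $e:=\mathbf 0$. Start from $Q=4I$, whose center is $\frac12\mathbf 1$, and reach $Q_{\mathbf 0}$ by $O(\log n)$ averaging steps as in Lemma 3.2.
2. Perform $\lceil64J^2L/\kappa+9c\sqrt L+2\rceil$ rounds of VISIT. At the root, take the cut from Lemma 3.1. Before that cut and before each child of the root, bring $P_d$ and the stored data up to date by Lemma 3.2. If $\sum_id_i$ ever exceeds $L$, report that there is no positive solution.
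3. Perform Step 2 of Algorithm 2.1 once. If the cut is nonempty, report that there is no positive solution.

Correctness follows from Lemmas 2.2, 2.4 and 3.1, together with (2), (6) and the invariant $d\le a$. The number of steps is $O(\sqrt L\log^3n)$.

**Lemma 3.3** *Algorithm 3.1 makes $\tilde O(n+L)$ resets.*

**Proof.** For the analysis, undo all relabelings. Then $\bar y_i$ changes only at resets, and consecutive matrices still obey (12). Let $y^p$ be the center after step $p$, and put $\Phi_p=\sum_i\ln y_i^p$. Repeat the last center so that the number of steps is a power of two.

The center of any $Q_d$ has components at most $\sqrt{n/\mu}$. Undoing the relabelings multiplies its $i$th component by at most $2^{d_i}$. Thus the last value of $\Phi$ exceeds the first by at most $O(n\log n+L)$.

There are $O(n\log^3n)$ steps and $\eta=n^{-3}$. So for any $p<q$, inequality (11) holds with $\tau=1+O(1/n)$. With $\psi(t)=t-1-\ln t\ge0$, it gives
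$$\sum_i\psi(y_i^p/y_i^q)\le\Phi_q-\Phi_p+O(1).$$
Add these inequalities over all dyadic intervals $[p,q]$. The differences telescope at each of the $O(\log n)$ scales, so the total is $\tilde O(n+L)$.

At a reset of $\bar y_i$, the value $\ln y_i$ has moved by more than $\ln2-\frac1{50}>\frac12$ since the previous reset or the start. This period splits into $O(\log n)$ dyadic intervals. On one of them the movement is $\Omega(1/\log n)$, and the corresponding term $\psi$ is $\Omega(1/\log^2n)$. Different resets give different terms, and the bound follows. ∎

**Theorem 3.1** *Given $L$, a randomized algorithm in real arithmetic finds a positive solution of $Ax=\mathbf 0$, or correctly reports that none exists, in expected time*
$$\tilde O\Bigl(n^\theta+n^{\theta-1}L+\sqrt L\cdot\mathrm{MM}\bigl(n,\lceil(n+L)/\sqrt L\rceil\bigr)\Bigr).$$

**Proof.** For $L>n^2$ use Theorem 2.1. Otherwise run Algorithm 3.1. The first projection and the final test cost $\tilde O(n^\theta)$. The nodes below the roots cost
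$$\tilde O(\sqrt L\,\kappa^\theta)=\tilde O(L\cdot L^{(\theta-1)/2})\le\tilde O(n^{\theta-1}L).$$
The calls to Fact B and the relabelings cost $\tilde O(n^2\sqrt L)$.

There are $\tilde O(\sqrt L)$ matrix updates, each of rank $O(n)$. By Lemmas 3.2 and 3.3 and the bound $\sum_id_i\le L$, their ranks add up to $\tilde O(n+L)$. Put $r_0=\lceil(n+L)/\sqrt L\rceil$. If we split the products into blocks, an update of rank $r$ costs
$$\tilde O\bigl((1+r/r_0)\,\mathrm{MM}(n,r_0)+rn^{\theta-1}\bigr).$$
Summing over the updates gives the result. ∎

**Remark.** With ordinary matrix multiplication, Fact A holds for $\theta=3$ [9], and $\mathrm{MM}(n,r)=O(n^2r)$. Theorem 3.1 then gives $\tilde O(n^3+n^2L)$. Up to logarithms, this lowers both terms of Chubanov's bound by a factor of $n$.

The exponent of rectangular multiplication is convex [14]. The bounds of [15, 16] therefore give
$$\mathrm{MM}(n,r)=O\bigl(n^{2.001}+n^{1.7828}r^{0.4673}\bigr)\quad\text{for }r=O(n).$$
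Substitution yields the bound $O(n^{1.783}(n+L)^{0.734}+n^{1.251}L)$ stated in the introduction.

### 3.2 General linear systems

A system $Ax=b$, $x\ge\mathbf 0$ is handled through the matrix $(A\mid-b)$. If it has a positive solution $x\in[0,1]^n$ of binary size $s$, then $(x,1)$ shows that $L=s$ is a valid bound. In this situation [1] needs $O(n^3s)$ time, and Theorem 2.1 gives the following.

**Corollary 3.1** *If $Ax=b$ has a positive solution of binary size $s$ in the unit cube, a positive solution can be found, without knowing $s$, in expected time $\tilde O(n^\theta\sqrt s+n^{\theta-1}s)$.*

We finally allow variables that vanish in all solutions. Let $A$ be integral, and let $\Delta\ge1$ be a known bound on the absolute values of its subdeterminants. Put
$$I_0=\{i:v_i=0\},\qquad n_0=|I_0|,\qquad L_+=1+\sum_{i\notin I_0}\log(1/v_i).$$

**Theorem 3.2** *Without knowing $n_0$ or $L_+$, one can find $I_0$ and a point in the relative interior of $\{x:Ax=\mathbf 0,\ x\ge\mathbf 0\}$ in expected time*
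$$\tilde O\Bigl(n^\theta\bigl(n_0+\sqrt{L_+}\bigr)+n^{\theta-1}L_++n_0^\theta\log(n\Delta)\Bigr).$$
*The time is also at most $\tilde O(n^\theta\log(n\Delta))$.*

**Proof.** Let $\rho$ be the number in (10) for $n+1$ variables, and put $\delta=1/(4n^2\rho\Delta^2)$. Apply Algorithm 2.1 to the system $A(x-\delta t\mathbf 1)=\mathbf 0$ in the variables $(x,t)$.

Its solutions in the unit cube include $(\delta\mathbf 1,1)$ and all $(x,0)$ with $x\in X_{\mathbf 0}$. So every depth is $O(\log(n\Delta))$, and the depths outside $I_0$ add up to at most $L_+$. It follows that $H\le n_0+\sqrt{L_+}$ and that $a_{(k)}\le2L_+/k$ for $k>2n_0$. Thus
$$B=O\bigl(n_0^\theta\log(n\Delta)+n^{\theta-1}L_+\bigr),$$
and both time bounds follow from Theorem 2.1 and (2).

Let $(x,t)$ be the output and put $x^0=x-\delta t\mathbf 1$. Then $Ax^0=\mathbf 0$ and $x^0\ge-\delta\mathbf 1$. For such a vector, the sensitivity theorem for linear systems [19, Theorem 10.5] gives $x^*\ge\mathbf 0$ with $Ax^*=\mathbf 0$ and $\|x^0-x^*\|_\infty\le n\Delta\delta$. Hence $|x_i^0|\le1/(4\rho\Delta)$ on $I_0$.

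For $i\notin I_0$, Cramer's rule gives $v_i\ge1/\Delta$, and (10) gives $x_i^0>1/(2\rho\Delta)$. So $I_0$ can be read off from $x^0$.

Project $x^0$ orthogonally onto $\{x:Ax=\mathbf 0,\ x_{I_0}=\mathbf 0\}$. Including the removal of dependent equations, this takes $O(n^\theta)$ time [8]. The subspace contains $x^*$, so the point moves by at most $\|x^0-x^*\|\le1/(4\rho\Delta)$. The result is positive exactly outside $I_0$, and therefore lies in the relative interior. ∎

Applied to $(A\mid-b)$, the theorem either shows that the last variable vanishes, so that $Ax=b$, $x\ge\mathbf 0$ is infeasible, or yields a relative interior point and the affine hull of the feasible set.

## 4 Remarks on the bounds

Our bounds count arithmetic operations, and we have not implemented the algorithms. When a constant fraction of the variables have depth comparable to the maximum, $B$ is of order $n^\theta a_{(1)}$, and Theorem 2.1 only matches (1). For this reason we obtain no better worst-case bound in terms of the input size alone.

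For $L\ge n^2$, Theorem 2.1 replaces the maximum depth in (1) by the average $L/n$. For smaller $L$ the obstacle is the term $H$ in Lemma 2.4: critical variables may appear one at a time, and each may require a root call. We do not know whether $\tilde O(n^\theta+n^{\theta-1}L)$ is attainable for all $L$ and every $\theta>\omega$.

## References

[1] Chubanov, S. 2013. A polynomial projection algorithm for linear programming. Preprint, University of Siegen.

[2] Clarkson, K.L. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* **42**, 488–499.

[3] Cohen, M.B., Lee, Y.T., and Song, Z. 2021. Solving linear programs in the current matrix multiplication time. *J. ACM* **68**, Article 3.

[4] Dadush, D., Natura, B., and Végh, L.A. 2020. Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers. arXiv:2009.04942.

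[5] Dadush, D., Végh, L.A., and Zambelli, G. 2020. Rescaling algorithms for conic feasibility. *Mathematics of Operations Research* **45**, 732–754.

[6] Freund, R.M., Roundy, R., and Todd, M.J. 1985. Identifying the set of always-active constraints in a system of linear inequalities by a single linear program. Working paper, MIT Sloan School of Management.

[7] Ghadiri, M., Peng, R., and Vempala, S.S. 2023. The bit complexity of efficient continuous optimization. arXiv:2304.02124.

[8] Ibarra, O.H., Moran, S., and Hui, R. 1982. A generalization of the fast LUP matrix decomposition algorithm and applications. *J. Algorithms* **3**, 45–56.

[9] Jiang, S., Kyng, R., and Zöcklein, G. 2026. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403.

[10] Karmarkar, N. 1984. A new polynomial-time algorithm for linear programming. *Combinatorica* **4**, 373–395.

[11] Khachiyan, L., and Kalantari, B. 1992. Diagonal matrix scaling and linear programming. *SIAM J. Optimization* **2**, 668–672.

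[12] Lee, Y.T., and Vempala, S.S. 2021. Tutorial on the robust interior point method. arXiv:2108.04734.

[13] Li, Y., Tang, J., and Fang, C. 2026. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390.

[14] Lotti, G., and Romani, F. 1983. On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science* **23**, 171–185.

[15] OpenAI. 2026. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.

[16] OpenAI. 2026. Complex matrix multiplication below 2.258 and rectangular bounds. Preprint, github.com/openai/math.

[17] Peña, J., and Soheili, N. 2017. Solving conic systems via projection and rescaling. *Mathematical Programming* **166**, 87–111.

[18] Roos, K. 2018. An improved version of Chubanov's method for solving a homogeneous feasibility problem. *Optimization Methods and Software* **33**, 26–44.

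[19] Schrijver, A. 1986. *Theory of Linear and Integer Programming.* Wiley.

[20] van den Brand, J. 2020. A deterministic linear program solver in current matrix multiplication time. *Proc. SODA 2020*, 259–278.

[21] Young, N.E. 2002. On-line file caching. *Algorithmica* **33**, 371–383.
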